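\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SigC}{\Sigma^{\mathrm C}}
\newcommand{\thC}{\widehat\theta^{\mathrm C}}
\newcommand{\thS}{\widehat\theta^{\mathrm{Seq}}}

\title{The Exact Efficiency Bound for Distribution-Informed Prediction-Powered Inference at Every Sampling Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

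\begin{abstract}
Distribution-informed prediction-powered inference (DiPPI) uses a predictive distribution for each unit as auxiliary information. Its efficiency guarantee takes this distribution as observed, refers to a finite-dimensional summary of it, and assumes that a regression on the summary is consistent. We remove all three restrictions. Suppose that the prediction system can only be sampled, with a total of $B$ draws per available label. For every $B\in(0,\infty]$, we determine the exact local asymptotic minimax risk over all adaptive sampling rules and all estimators. One procedure attains this risk and gives valid Wald intervals, assuming only the regularity used for labeled-only inference. At $B=\infty$ it attains the oracle covariance for the entire predictive distribution. For categorical responses, under Lipschitz and density conditions, we show that the gap to this oracle is asymptotic to an explicit constant over $B$. The constant is attained by splitting the draws equally between the labeled and unlabeled samples, whatever their relative size.
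\end{abstract}

\section{Introduction}
\label{sec:intro}

Many studies can afford reliable labels for only a small part of their data, while a pretrained model can supply predictions for all of it. Prediction-powered inference \citep[PPI;][]{ppi} uses the labels to remove the bias of the predictions and uses the predictions to reduce variance. \citet{dippi} recently showed that a predictive distribution can reduce variance further than a point prediction. They identify the oracle covariance $\Sigma^\star$ for a family of estimating equations. Their estimator, DiPPI, attains the analogous covariance for a chosen finite-dimensional summary of the distribution, provided that a conditional score is estimated consistently.

This theory treats the predictive distribution as data. A large language model (LLM) that reasons before it answers, or that is served without output probabilities, reveals its predictive distribution only through repeated calls. The analyst must then decide how often to call the model on each unit, and may base the decision on the labels and on earlier answers. The oracle $\Sigma^\star$ is in general no longer attainable, and it does not say how the calls should be spent.

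For example, suppose that $500$ product reviews have human ratings and $10{,}000$ do not. A natural plan is to request the same number of LLM ratings for every review and apply DiPPI to the empirical frequencies. This plan spends less than $5\%$ of the calls on the labeled reviews. Under the conditions of Section~\ref{sec:cost}, it needs at least $5.5$ times as many calls as an optimal plan to come equally close to the oracle, in the limit of large budgets.

In this paper, we solve the joint problem of sampling and estimation. Let there be $n$ labeled and $N$ unlabeled units, with $n/N\to r$, and allow $nB$ calls in total. We define a number $V(B)$ by a convex program. Theorem~\ref{thm:lower} shows that no procedure, however it adapts its calls, has local asymptotic risk below $V(B)$. Theorem~\ref{thm:upper} shows that a single procedure attains $V(B)$, yields valid confidence intervals, and is asymptotically no worse than labeled-only inference in any direction. Neither theorem restricts the predictive distributions or their relation to the response. The setting of \citet{dippi} is the endpoint $B=\infty$. There we attain $\Sigma^\star$ itself, with no summary and no assumption on a fitted regression (Corollary~\ref{cor:full}).

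We then evaluate the bound. For categorical responses, Theorem~\ref{thm:constant} gives
\[
V(B)=\tr\Sigma^\star+\frac{4(\E\sigma)^2}{(1+r)^2B}+o(B^{-1}),
\]
where $\sigma$ measures how much the noise in a draw affects the conditional score. With equal numbers of calls per unit, even the oracle version of DiPPI has the gap $\E\sigma^2/(rB)$ to first order. The ratio of the two gaps can be arbitrarily large.

\subsection{Related Work}
\label{sec:related}

DiPPI builds on power tuning \citep{ppiplus} and recalibration \citep{reppi}. \citet{san} subsequently reduced the recalibration step to a single index. When the auxiliary variables are fully observed, the form of $\Sigma^\star$ is the classical semiparametric bound \citep{robins1994,kim,xu}. \citet{xu} attain it under H\"older smoothness, and \citet{kim} attain it for U-statistics with any mean-square consistent regression. Since universally consistent learners exist on separable metric spaces \citep{hanneke,cohen}, the endpoint $B=\infty$ is to be expected from that literature. Our main contribution concerns finite $B$.

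The closest work on prediction budgets is MultiPPI \citep{multippi}. It fixes in advance how often each subset of predictors is queried, and its linear estimator is minimax among such allocations over laws with a given covariance matrix. Our bound is local at each law and covers sequential allocations. Theorem~\ref{thm:constant} quantifies what is lost by fixing the allocation in advance. A recent preprint \citep{which} studies which observations to send to an AI labeler under a budget. Allocation of replicates is also studied, in terms of rates, for nested simulation \citep{giles,curvature} and infinite-armed bandits \citep{wang}. We know of no earlier exact efficiency bound for PPI with adaptive repeated sampling.

Several of our tools have precedents. \citet{bickelritov} use sieves for efficient estimation from direct and indirect observations under a fixed design. \citet{armstrong} and \citet{li} prove efficiency bounds for adaptive treatment assignment, and our averaged stopping probabilities play the role of the average propensity in the latter paper. We also use the comparison of sampling with and without replacement from \citet{diaconis}. Lemma~\ref{lem:bayes} is a version of the sequential Bayes asymptotics of \citet{bickelyahav}, proved here for Lipschitz targets and arbitrary prior densities.

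\section{Sequential Distribution-Informed Inference}
\label{sec:framework}

A unit has covariates $X\in\R^\ell$, a response $Y$ in a Borel set $\mathcal Y\subseteq\R$, and a predictive distribution $Q$ on $\mathcal Y$. Their joint law $P$ is unknown, and $Q$ need not be calibrated. The target $\theta^\star\in\R^d$ solves $\E U_{\theta^\star}(X,Y)=0$ for a known function $U_\theta$ with values in $\R^d$. Given $(X,Y,Q)$, the \emph{draws} $W_1,W_2,\ldots$ are i.i.d.\ from $Q$. We write $W_{1:j}$ for the first $j$ draws and $\widehat Q_j$ for their empirical distribution.

There are $n+N$ i.i.d.\ units, of which the first $n$ are labeled. Throughout, $r_n=n/N\to r\in(0,\infty)$. A \emph{procedure with budget $B$} first sees all covariates, the $n$ labels and an independent random seed. It then repeatedly selects a unit, using everything seen so far, and receives that unit's next draw. After at most $nB$ draws in total it returns an estimate. When $B=\infty$, we also allow it to see every $Q_i$. Conversely, an analyst who observes the $Q_i$ can simulate draws freely, so $B=\infty$ is the setting of \citet{dippi}.

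The only condition in this section is their first assumption.

\begin{assumption}
\label{assump:basic}
The map $\theta\mapsto U_\theta(X,Y)$ is continuously differentiable on a closed ball $\mathcal B$ centered at $\theta^\star$. The matrix $H=\E\nabla_\theta U_{\theta^\star}(X,Y)$ is invertible, $\E\|U_{\theta^\star}(X,Y)\|^2<\infty$, and $G=\sup_{\theta\in\mathcal B}\|\nabla_\theta U_\theta(X,Y)\|$ is integrable.
\end{assumption}

Let $\thC$ be the labeled-only estimator, taken as in \citet{dippi} to be the root of $\sum_{i\le n}U_\theta(X_i,Y_i)=0$ in a small fixed ball around $\theta^\star$. Its influence function is $\psi=-H^{-1}U_{\theta^\star}(X,Y)$. Define
\[
\mu(X,Q)=\E(\psi\mid X,Q),\qquad f=\frac{\mu}{1+r},\qquad
\SigC=\Cov(\psi),\qquad
\Sigma^\star=\SigC-\frac{\Cov(\mu)}{1+r}.
\]
The matrix $\Sigma^\star$ is the oracle covariance in Theorem~1 of \citet{dippi}.

\subsection{The efficiency bound}
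\label{sec:bound}

We define the bound through procedures that treat the units separately. After $j$ draws, a labeled unit has revealed $O_j^L=(X,Y,W_{1:j})$ and an unlabeled unit has revealed $O_j^U=(X,W_{1:j})$. A \emph{design} $p$ of length $M<\infty$ consists of functions $p_j^e(O_j^e)\ge0$, for $0\le j\le M$ and $e\in\{L,U\}$, with $\sum_jp_j^e=1$ almost surely. With an independent uniform variable $\xi$, a unit of type $e$ stops after
\[
\tau_e=\min\{j:p_0^e+\cdots+p_j^e\ge\xi\}
\]
draws. The \emph{cost} of the design is $C(p)=\E\tau_L+\E\tau_U/r$.

A \emph{scheme} $s$ is a design together with $\R^d$-valued functions $a_j(O_j^L)$ and $b_j(O_j^U)$. We require the outputs $a=a_{\tau_L}$ and $b=b_{\tau_U}$ to be square integrable and to satisfy the \emph{balance condition}
\begin{equation}
\label{eq:balance}
\Sym\Big(\sum_{j=0}^Mp_j^La_j-\sum_{j=0}^Mp_j^Ub_j\Big)=0\quad\text{almost surely},
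\end{equation}
where $\Sym$ averages over all permutations of $W_1,\ldots,W_M$. A scheme of length $M$ is also one of any greater length.

Since the draws are exchangeable, balance implies that $a$ and $b$ have the same conditional mean given $(X,Y,Q)$. We may therefore correct $\thC$ by subtracting the labeled average of $a$ and adding the unlabeled average of $b$. Unlike in DiPPI, the two samples may use different statistics computed from different numbers of draws. The corrected estimator has asymptotic covariance
\[
\Sigma(s)=\Cov(\psi-a)+r\Cov(b),
\]
and we show in Appendix~\ref{app:prelim} that
\begin{equation}
\label{eq:gap}
\Sigma(s)-\Sigma^\star=\Cov\{a-f(X,Q)\}+r\Cov\{b-f(X,Q)\}\succeq0.
\end{equation}
Write $C(s)$ for the cost of the design of $s$, and define
\begin{equation}
\label{eq:V}
V(B)=\inf\{\tr\Sigma(s):s\text{ is a scheme with }C(s)\le B\}.
\end{equation}
This program is convex in the variables $(p_j^L,p_j^U,p_j^La_j,p_j^Ub_j)$ once the outputs are centered.

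To compare arbitrary procedures, we measure risk over neighborhoods of $P$. Let $\mathcal N_n(c,m)$ consist of the laws $P'$ of $(X,Y,Q)$ such that
\begin{itemize}
\item[(i)] the $(X,Y)$ marginals satisfy $|dP'_{XY}/dP_{XY}-1|\le c/\sqrt n$;
\item[(ii)] the laws of $(X,Y,W_{1:m})$ under $P'$ and $P$ are within $1/m$ in total variation.
\end{itemize}
Condition (ii) expresses closeness through quantities that sampling can reveal, and the neighborhoods shrink as $m$ increases. For large $n$, each such $P'$ has a unique root $\theta(P')$ of $\E_{P'}U_\theta=0$ near $\theta^\star$ (Lemma~\ref{lem:basic}). Set
\[
R_n(\widehat\theta;c,m)=\sup_{P'\in\mathcal N_n(c,m)}\E_{P'}\min\{n\|\widehat\theta-\theta(P')\|^2,\,c\}.
\]
The loss is truncated because roots of estimating equations need not have moments.

\begin{theorem}
\label{thm:lower}
Let Assumption~\ref{assump:basic} hold and let $B\in(0,\infty]$. For every sequence of procedures $\widehat\theta$ with budget $B$ and every $m\ge1$,
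\[
\sup_{c>0}\,\liminf_{n\to\infty}R_n(\widehat\theta;c,m)\ge V(B).
\]
\end{theorem}

Theorem~\ref{thm:lower} covers biased estimators and procedures that revisit units or concentrate their budget on a few of them. The last possibility is the main obstacle in the proof, because a perturbation of $P$ that is least favorable against $M$ draws per unit may be easy to detect with more. We therefore perturb the law of $(X,Y,\widehat Q_M)$. Any number of draws from $\widehat Q_M$ can be simulated from at most $M$ draws from $Q$, at no greater cost.

\subsection{Pilot estimation and scheme selection}
\label{sec:algorithm}

A good scheme depends on $P$, so we learn one from a vanishing fraction of the labeled units. Partition $\R$ into the dyadic intervals of length $2^{-k}$ in $[-k,k)$ and the two remaining half-lines. Applied to each coordinate, this partition divides the range of $O_k^L$ into at most $J_k=(k2^{k+1}+2)^{\ell+1+k}$ cells.

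Let $\mathcal S_k$ be the set of schemes of length $k$ whose functions are constant on these cells, with $\|a_j\|,\|b_j\|\le k$, and for which $\sum_jp_j^e=1$ and \eqref{eq:balance} hold at every point. Such a scheme is balanced under every law. The sets $\mathcal S_k$ are compact, finite-dimensional and increasing, and they do not depend on $P$.

\begin{center}
\begin{minipage}{0.96\linewidth}
\hrule\vspace{0.4em}
\textbf{Algorithm 1: Sequential DiPPI with budget $B$}
\vspace{0.4em}\hrule\vspace{0.5em}

\textbf{Step 1:} Set $n_0=\lceil\sqrt n\,\rceil$ and let $k$ be the largest integer with $k^6J_k\le n_0$. Take $k$ draws from each of the first $n_0$ labeled units, which form the pilot.

\textbf{Step 2:} From the pilot alone, compute the labeled-only root $\widetilde\theta$, the average $\widetilde H$ of $\nabla_\theta U_{\widetilde\theta}$, and $\widetilde\psi_i=-\widetilde H^{-1}U_{\widetilde\theta}(X_i,Y_i)$.

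\textbf{Step 3:} Let $\widehat V(s)$ and $\widehat C(s)$ be $\tr\Sigma(s)$ and $C(s)$ computed under the empirical law of the pilot, with $(\widetilde\psi,r_n)$ in place of $(\psi,r)$ and with $\xi$ integrated out. Choose a measurable minimizer $\widehat s$ of $\widehat V$ over $\mathcal S_k$ subject to $\widehat C(s)\le(1-1/k)B$. Omit the constraint if $B=\infty$.

\textbf{Step 4:} Run $\widehat s$ independently on all remaining units. Record the outputs $a^{(i)}$ for $n_0<i\le n$ and $b^{(i)}$ for $n<i\le n+N$.

\textbf{Step 5:} Return
\[
\thS=\thC-\frac1{n-n_0}\sum_{i=n_0+1}^na^{(i)}+\frac1N\sum_{i=n+1}^{n+N}b^{(i)}.
\]
If a step is undefined or a draw would exceed the budget, stop and return $\thC$.
\vspace{0.4em}\hrule
\end{minipage}
\end{center}

\subsection{Theoretical guarantees and inference}
\label{sec:theory}

Let $\widehat\psi_i$ be computed as in Step~2 but from all $n$ labeled units. Using empirical covariances over the units of Step~4, define
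\[
\widehat\Sigma=\widehat{\Cov}(\widehat\psi_i-a^{(i)})+r_n\widehat{\Cov}(b^{(i)}).
\]

\begin{theorem}
\label{thm:upper}
Let Assumption~\ref{assump:basic} hold and let $B\in(0,\infty]$. Algorithm~1 has budget $B$, and
\begin{equation}
\label{eq:attain}
\inf_{m\ge1}\,\sup_{c>0}\,\limsup_{n\to\infty}R_n(\thS;c,m)=V(B).
\end{equation}
Under $P$, we have $\tr\widehat\Sigma\xrightarrow{p}V(B)$ and $\widehat\Sigma\preceq\SigC+o_p(1)I_d$. For every $z\in\R^d$ with $z^\top\SigC z>0$,
\begin{equation}
\label{eq:clt}
\frac{\sqrt n\,z^\top(\thS-\theta^\star)}{(z^\top\widehat\Sigma z)^{1/2}}\xrightarrow{d}N(0,1).
\end{equation}
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together identify $V(B)$ as the local asymptotic minimax risk. The Wald intervals from \eqref{eq:clt} are asymptotically valid and no wider than the labeled-only intervals.

\begin{corollary}
\label{cor:full}
Under Assumption~\ref{assump:basic}, $V(B)$ decreases to $V(\infty)=\tr\Sigma^\star$ as $B\to\infty$. If $B=\infty$, and in particular if the $Q_i$ are observed, then
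\[
\sqrt n(\thS-\theta^\star)\xrightarrow{d}N(0,\Sigma^\star),\qquad\widehat\Sigma\xrightarrow{p}\Sigma^\star.
\]
\end{corollary}

For comparison, Theorem~2 of \citet{dippi} also assumes that $\E G^2<\infty$ and that the fitted scores converge in $L^2$ to a limit with nonsingular covariance. With a summary $\Phi(Q)$, the smallest covariance it can give is
\[
\Sigma^\star+\frac1{1+r}\Cov\big[\mu(X,Q)-\E\{\psi\mid X,\Phi(Q)\}\big].
\]
Corollary~\ref{cor:full} drops those assumptions and removes the second term.

\begin{remark}
To optimize for a single coefficient $z^\top\theta^\star$, replace $\thC$, $\psi$ and the estimates of $\psi$ by their inner products with $z$. The proofs apply unchanged with scalar outputs.
\end{remark}

\section{The Cost of Sampling}
\label{sec:cost}

We now determine how fast $V(B)$ approaches the oracle for a response with $K\ge2$ possible values. Identify $Q$ with its first $K-1$ class probabilities, a point of the simplex $\Delta\subset\R^{K-1}$, and let $\Gamma(q)=\operatorname{diag}(q)-qq^\top$.

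\begin{assumption}
\label{assump:lip}
Given $X$, the vector $Q$ has a Lebesgue density. There is a version of $\mu$ such that $\mu(x,\cdot)$ is $L(x)$-Lipschitz on $\Delta$, where $\E L(X)^2<\infty$.
\end{assumption}

By Rademacher's theorem, $\mu(X,\cdot)$ is almost surely differentiable at $Q$. Define $\sigma\ge0$ by
\begin{equation}
\label{eq:sigma}
\sigma^2=\tr\{\nabla_q\mu(X,Q)\,\Gamma(Q)\,\nabla_q\mu(X,Q)^\top\}.
\end{equation}

We compare $V(B)$ with two benchmarks. The first, $V_{\mathrm{fix}}(B)$, is \eqref{eq:V} restricted to designs in which every $p_j^e$ is constant. Here the numbers of draws may vary between units, but they are set before any data are seen. The second, $V_{\mathrm{eq}}(B)$, is the trace of the DiPPI oracle covariance when every unit receives $j=\lfloor rB/(1+r)\rfloor$ draws and $Q$ is replaced by $\widehat Q_j$.

\begin{theorem}
\label{thm:constant}
Under Assumptions~\ref{assump:basic} and~\ref{assump:lip}, as $B\to\infty$,
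\begin{align}
B\{V(B)-\tr\Sigma^\star\}&\longrightarrow\frac{4(\E\sigma)^2}{(1+r)^2},\label{eq:c-opt}\\
B\{V_{\mathrm{fix}}(B)-\tr\Sigma^\star\}&\longrightarrow\frac{4\,\E\sigma^2}{(1+r)^2},\label{eq:c-fix}\\
B\{V_{\mathrm{eq}}(B)-\tr\Sigma^\star\}&\longrightarrow\frac{\E\sigma^2}{r}.\label{eq:c-eq}
\end{align}
\end{theorem}

If $\E\sigma>0$, equal sampling therefore needs asymptotically
\[
\frac{(1+r)^2}{4r}\cdot\frac{\E\sigma^2}{(\E\sigma)^2}
\]
times the optimal budget to reach the same gap. The first factor is recovered by giving half of the draws to each sample. The second is recovered by a Neyman-type allocation within each sample, with draws proportional to an estimate of $\sigma$.

For example, take mean estimation with $Y\mid Q\sim\operatorname{Bernoulli}(Q)$, $Q\sim\operatorname{Beta}(1/2,1/2)$ and no covariates. Then $\sigma^2=Q(1-Q)$, $\E\sigma^2=1/8$ and $\E\sigma=1/\pi$. At $r=0.05$ the two factors multiply to about $6.8$.

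\section{Discussion}
\label{sec:discussion}

We have determined the efficiency bound for distribution-informed inference at every sampling budget and shown that it is attainable under the regularity used for labeled-only inference. The results are asymptotic, with $n\to\infty$ before $B\to\infty$, and we report no numerical experiments. The sets $\mathcal S_k$ in Algorithm~1 grow very slowly, since they are chosen to establish attainability for every law. An implementation would need a smaller family, for which the two-stage schemes in the proof of Theorem~\ref{thm:constant} are natural candidates. Theorems~\ref{thm:lower} and~\ref{thm:upper} cover continuous responses, but we have obtained the closed-form constant only for categorical ones.

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Proofs}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

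\subsection{Preliminary facts}
\label{app:prelim}

\begin{lemma}
\label{lem:basic}
Let Assumption~\ref{assump:basic} hold, fix $c$ and $m$, and let $P_n\in\mathcal N_n(c,m)$, with expectation $\E_n$. Then $\theta(P_n)$ is well defined for large $n$, and
\begin{equation}
\label{eq:target}
\theta(P_n)=\theta^\star+\E_n\psi+o(n^{-1/2}).
\end{equation}
Under $P_n$,
\begin{equation}
\label{eq:linear}
\thC-\theta(P_n)=\frac1n\sum_{i=1}^n(\psi_i-\E_n\psi)+o_p(n^{-1/2}),
\end{equation}
and both $n^{-1}\sum_{i\le n}\|\widehat\psi_i-\psi_i\|^2$ and $n_0^{-1}\sum_{i\le n_0}\|\widetilde\psi_i-\psi_i\|^2$ are $o_p(1)$.
\end{lemma}

\begin{proof}
The function $\theta\mapsto\E\nabla U_\theta$ is continuous, and $\|\E_n\nabla U_\theta-\E\nabla U_\theta\|\le c\,\E G/\sqrt n$ on $\mathcal B$. For large $n$, the map $\theta\mapsto\theta-H^{-1}\E_nU_\theta$ therefore has derivative of norm at most $1/2$ on a small fixed ball. It moves $\theta^\star$ by $\E_n\psi=O(n^{-1/2})$, so it has a unique fixed point in that ball, at distance $O(n^{-1/2})$ from $\theta^\star$. Within this distance the derivative is $o(1)$, which gives \eqref{eq:target}.

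Under $P$ we have the standard expansion $\thC-\theta^\star=n^{-1}\sum_i\psi_i+o_p(n^{-1/2})$, and $n^{-1}\sum_i\nabla U_\theta(X_i,Y_i)\to\E\nabla U_\theta$ in probability uniformly on $\mathcal B$. Both facts are established in the proof of Theorem~1 of \citet{dippi}, with $h=0$. Hence the estimate of $H$ is consistent. Moreover, with probability tending to one,
\[
\frac1n\sum_i\|U_{\thC}(X_i,Y_i)-U_{\theta^\star}(X_i,Y_i)\|^2
\le n\|\thC-\theta^\star\|^2\cdot\frac{\max_iG_i}{n}\cdot\frac1n\sum_iG_i.
\]
The right side is $o_p(1)$ because $\E G<\infty$. This proves the claim for $\widehat\psi$ under $P$, and the same argument applies to $\widetilde\psi$.

These statements involve only $(X_i,Y_i)_{i\le n}$. The likelihood ratio of this sample under $P_n$ has second moment at most $(1+c^2/n)^n\le e^{c^2}$ under $P$. By Cauchy--Schwarz, all the $o_p$ statements carry over to $P_n$.
\end{proof}

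\paragraph{Proof of \eqref{eq:gap}.}
By \eqref{eq:balance}, $\E(a\mid X,Y,Q)=\E(b\mid X,Y,Q)$. The right side is a function $h(X,Q)$. Since $\mu-f=rf$,
\[
\Cov(\psi-f,a-f)=\Cov(\mu-f,h-f)=r\Cov(f,b-f).
\]
Write $\psi-a=(\psi-f)-(a-f)$ and $b=f+(b-f)$. The cross terms in $\Sigma(s)$ cancel, and $\Cov(\psi-f)+r\Cov(f)=\Sigma^\star$. This proves \eqref{eq:gap}.

\paragraph{Convexity.}
Subtracting the common mean $\E a=\E b$ from all $a_j$ and $b_j$ preserves balance and $\Sigma(s)$. We call this \emph{centering}. Put $u_j^L=p_j^La_j$ and $u_j^U=p_j^Ub_j$. With $0/0=0$, the quantity $\E\|\psi-a\|^2+r\E\|b\|^2$ equals
\begin{equation}
\label{eq:F}
F(p,u)=\E\|\psi\|^2+\sum_j\E\Big\{-2\psi^\top u_j^L+\frac{\|u_j^L\|^2}{p_j^L}+r\frac{\|u_j^U\|^2}{p_j^U}\Big\}.
\end{equation}
We have $F\ge\tr\Sigma(s)$, with equality after centering. The function $F$ is convex, and balance and cost are linear in $(p,u)$. Thus $V$ is convex, nonincreasing and bounded by $\tr\SigC$, so it is continuous on $(0,\infty)$. Also $V(B)\to V(\infty)$ as $B\to\infty$, because every scheme has finite cost. Consequently, for every $B\in(0,\infty]$, the constraint in \eqref{eq:V} may be replaced by $C(s)<B$.

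\paragraph{The van Trees inequality.}
Fix a smooth density $\lambda$ supported in the unit ball of the relevant dimension, with $I_\lambda=\int\|\nabla\lambda\|^2/\lambda<\infty$. Let the parameter be $t=t_0+\rho u$ with $u\sim\lambda$, and let $S_t$ be the score of the data. For a bounded estimator $T$ and matrices $D$ and $A\ne0$ of the same shape,
\begin{equation}
\label{eq:vt}
\E\|T-D(t-t_0)\|^2\ge\frac{\{\tr(DA^\top)\}^2}{\E\|AS_t\|^2+\|A\|^2I_\lambda/\rho^2},
\end{equation}
where the expectations include the prior \citep{gill}. Indeed, if $S'_t$ is the score of the prior, integration by parts gives
\[
\E[\{T-D(t-t_0)\}^\top A(S_t+S'_t)]=\tr(DA^\top).
\]
Cauchy--Schwarz and $\E_tS_t=0$ then give \eqref{eq:vt}. In both of our applications the likelihood is a product of a bounded number of positive affine functions of $t$ with bounded coefficients, which justifies these steps.

\subsection{Proof of Theorem~\ref{thm:lower}}

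Fix $M\ge m^3$. Let $\mathcal D$ be the set of designs of length $M$ with cost at most $B$. Let $\mathcal G$ be the space of bounded, mean-zero, $\R^d$-valued functions $g(O_M^L)$ that are symmetric in the draws. For $g\in\mathcal G$, put $\gamma_j^e=\E(g\mid O_j^e)$ and
\[
I(p,g)=\sum_{j=0}^M\E\big(p_j^L\|\gamma_j^L\|^2+r^{-1}p_j^U\|\gamma_j^U\|^2\big),
\qquad I^\star(g)=\sup_{p\in\mathcal D}I(p,g).
\]
The next lemma supplies a perturbation that is unfavorable for all designs at once.

\begin{lemma}
\label{lem:dual}
We have $\sup_{g\in\mathcal G}\{2\E\psi^\top g-I^\star(g)\}\ge V(B)$.
\end{lemma}

The proof is in Appendix~\ref{app:dual}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a submodel, reduce an arbitrary procedure to one that reads at most $M$ draws per unit, bound its information, and apply \eqref{eq:vt}.

\emph{Step 1: the submodel.}
Fix $g\in\mathcal G$ and $\Lambda>0$, and let $\|t\|\le\Lambda/\sqrt n$. For large $n$, reweight the law of $O_M^L$ by $1+t^\top g$, and write $\E_t$ for the resulting expectation. Let $P_t$ be the resulting law of $(X,Y,\widehat Q_M)$. Under $P_t$, the predictive distribution of a unit is thus the empirical distribution of a hidden \emph{pool} $W_{1:M}$.

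Sampling $m$ pool entries with and without replacement can be coupled to agree except with probability $m^2/(2M)\le1/(2m)$. At $t=0$, sampling without replacement gives the law of $O_m^L$ under $P$. Reweighting changes the law by at most $\Lambda\|g\|_\infty/\sqrt n$ in total variation, and it gives $(X,Y)$ the density $1+t^\top\gamma_0^L$. Hence $P_t\in\mathcal N_n(c,m)$ for $c\ge\Lambda\|g\|_\infty$ and large $n$. Since \eqref{eq:target} holds along every sequence, uniformly in $t$ we have
\begin{equation}
\label{eq:target-t}
\theta(P_t)=\theta^\star+Dt+o(n^{-1/2}),\qquad D=\E\psi g^\top.
\end{equation}

\emph{Step 2: simulation.}
Answer the queries of the procedure as follows. Suppose $j$ entries of the selected unit's pool have been read. With probability $j/M$, return one of them uniformly at random. Otherwise read and return entry $j+1$.

Since $g$ is symmetric, the pool is in uniformly random order given $(X,Y,\widehat Q_M)$. Given this triple and all previous answers, the next answer is therefore uniform over the $M$ entries. So the simulation reproduces the behavior of the procedure under $P_t$. If $\tau_i\le M$ entries are read from unit $i$, then $\sum_i\tau_i\le nB$. When $B=\infty$, read every pool completely, which also reveals each predictive distribution. We include the coins of the simulation in the seed. The estimate is then a function of the \emph{transcript}, which consists of the seed, covariates, labels and entries read.

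\emph{Step 3: information.}
Let $O_{i,j}$ and $\gamma_{i,j}$ denote $O_j^e$ and $\gamma_j^e$ for unit $i$, where $e$ is its type. For any fixed $(j_i)$, the event $\{\tau_i=j_i\text{ for all }i\}$ is determined by the seed and $(O_{i,j_i})_i$. By independence of the units, the likelihood ratio of the transcript against $t=0$ is $\prod_i(1+t^\top\gamma_{i,\tau_i})$. Its score is
\[
S_t=\sum_i\zeta_{i,\tau_i},\qquad\zeta_{i,j}=\frac{\gamma_{i,j}}{1+t^\top\gamma_{i,j}}.
\]
The sequence $(\gamma_{i,j})_j$ is a mean-zero martingale at $t=0$, and $1+t^\top\gamma_{i,j}$ is the likelihood ratio of $O_{i,j}$. Hence $(\zeta_{i,j})_j$ is a mean-zero martingale under $\E_t$.

The initial values $\zeta_{i,0}$ are independent. Each read changes one summand of the running score, by an increment whose conditional mean given the past is zero. The inner product of two distinct summands is therefore a mean-zero martingale over a bounded number of reads. It follows that
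\[
\E_t\|S_t\|^2=\sum_i\E_t\|\zeta_{i,\tau_i}\|^2.
\]

Let $p_{i,j}$ be the probability under $\E_t$ that $\tau_i=j$, given the covariates, response and pool of unit $i$. This event is determined by $O_{i,j}$, the other units and the seed. Hence $p_{i,j}$ is a function of $O_{i,j}$ alone. Averaging these functions over the labeled units and over the unlabeled units gives a design $p$ of length $M$, which may depend on $n$ and $t$. We have
\[
\E_t\|\zeta_{i,\tau_i}\|^2=\sum_j\E\frac{p_{i,j}\|\gamma_{i,j}\|^2}{1+t^\top\gamma_{i,j}},
\qquad
\E_t\tau_i=\sum_jj\,\E\{p_{i,j}(1+t^\top\gamma_{i,j})\}.
\]
Since $|t^\top\gamma_{i,j}|\le\Lambda\|g\|_\infty/\sqrt n$ and $r_n\to r$, there is a positive sequence $\delta_n\to0$, not depending on $t$, such that
\[
\E_t\|S_t\|^2\le(1+\delta_n)\,nI(p,g),\qquad C(p)\le(1+\delta_n)B.
\]
Mix $p$, with weight $1/(1+\delta_n)$, with the design that takes no draws. The mixture lies in $\mathcal D$ and has information at least $I(p,g)/(1+\delta_n)$. Therefore
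\begin{equation}
\label{eq:info}
\E_t\|S_t\|^2\le(1+\delta_n)^2\,nI^\star(g).
\end{equation}

\emph{Step 4: conclusion.}
Let $T$ be the projection of $\widehat\theta-\theta^\star$ onto the centered ball of radius $\Lambda\|D\|/\sqrt n$. This ball contains $Dt$, so
\[
n\|T-Dt\|^2\le\min\{n\|\widehat\theta-\theta^\star-Dt\|^2,\,4\Lambda^2\|D\|^2\}.
\]
Apply \eqref{eq:vt} with $A=I_d$, $t_0=0$ and $\rho=\Lambda/\sqrt n$. By \eqref{eq:target-t} and \eqref{eq:info}, for all sufficiently large $c$,
\[
\liminf_nR_n(\widehat\theta;c,m)\ge\frac{(\E\psi^\top g)^2}{I^\star(g)+I_\lambda/\Lambda^2}
\ge2\E\psi^\top g-I^\star(g)-\frac{I_\lambda}{\Lambda^2}.
\]
Take the supremum over $c$, let $\Lambda\to\infty$, and apply Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
\label{app:dual}

\begin{proof}
The set $\mathcal D$ is a bounded, convex, weak-$*$ closed subset of the product of the spaces $L^\infty(O_j^e)$, so it is weak-$*$ compact. The function $J(p,g)=2\E\psi^\top g-I(p,g)$ is affine and weak-$*$ continuous in $p$. It is concave and $L^2$-continuous in $g$. The minimax theorem of \citet{sion} applies to a separately continuous convex--concave function on two convex sets, one of which is compact. It gives
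\[
\sup_{g\in\mathcal G}\inf_{p\in\mathcal D}J(p,g)=\inf_{p\in\mathcal D}\sup_{g\in\mathcal G}J(p,g).
\]
Fix $p\in\mathcal D$ and put $v=\sup_gJ(p,g)$. It remains to show $v\ge V(B)$, and we may assume that $v<\infty$.

Rescaling $g$ gives $(\E\psi^\top g)^2\le vI(p,g)$. Consider the Hilbert space of pairs of mean-zero outputs $\alpha=\alpha_{\tau_L}(O^L_{\tau_L})$ and $\beta=\beta_{\tau_U}(O^U_{\tau_U})$, with squared norm $\E\|\alpha\|^2+r^{-1}\E\|\beta\|^2$. Since $\E\gamma^e_{\tau_e}=\sum_j\E p_j^eg=0$, the pair $(\gamma^L_{\tau_L},\gamma^U_{\tau_U})$ belongs to this space. Its squared norm is $I(p,g)$. By the Hahn--Banach and Riesz theorems, there is a pair $(\alpha,\beta)$ of squared norm at most $v$ such that, for all $g\in\mathcal G$,
\[
\E\psi^\top g=\E\alpha^\top\gamma^L_{\tau_L}+r^{-1}\E\beta^\top\gamma^U_{\tau_U}
=\E\Big(\sum_jp_j^L\alpha_j+r^{-1}\sum_jp_j^U\beta_j\Big)^{\!\top}g.
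\]
Set $a_j=\psi-\alpha_j$ and $b_j=\beta_j/r$. Then $Z=\sum_jp_j^La_j-\sum_jp_j^Ub_j$ is square integrable, has mean zero and is orthogonal to $\mathcal G$. By exchangeability, the same holds for $\Sym Z$. Since $\mathcal G$ is dense in the symmetric mean-zero functions in $L^2$, we obtain $\Sym Z=0$. Thus $(p,a,b)$ is a scheme of cost at most $B$, and
\[
V(B)\le\E\|\alpha\|^2+r^{-1}\E\|\beta\|^2\le v.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The next lemma shows that the schemes searched by Algorithm~1 suffice.

\begin{lemma}
\label{lem:dense}
For every $B\in(0,\infty]$ and $\eta>0$, there are $k_0$ and $s\in\mathcal S_{k_0}$ with $C(s)<B$ and $\tr\Sigma(s)<V(B)+\eta$.
\end{lemma}

The proof is in Appendix~\ref{app:dense}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first control the pilot estimates, then bound the risk, and finally prove the inferential statements. Note that $k\to\infty$ and $k=O(\log n)$. Let $P_n\in\mathcal N_n(c,m)$ be any sequence. Define $\Sigma_n(s)$ and $C_n(s)$ with $(P_n,r_n)$ in place of $(P,r)$, keeping the function $\psi$ fixed. In Steps 1--3, probabilities are under $P_n$.

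\emph{Step 1: pilot estimates.}
Write $\widehat\E$ for the pilot average. Summing over the cells $A$ of $O_k^L$, let
\[
\epsilon_n=\sum_A\big\{|(\widehat\E-\E_n)\mathbf 1_A|+\|(\widehat\E-\E_n)(\psi\mathbf 1_A)\|\big\}.
\]
By Cauchy--Schwarz,
\[
\E_n\epsilon_n\le(J_k/n_0)^{1/2}\{1+(\E_n\|\psi\|^2)^{1/2}\}=O(k^{-3}).
\]
For $s\in\mathcal S_k$, the averages over $\xi$ of $\tau_L,\tau_U,a,b$ are constant on cells and bounded by $k$. Those of $\|a\|^2$ and $\|b\|^2$ are constant on cells and bounded by $k^2$.

Let $\widehat V_0$ be $\widehat V$ computed with $\psi$ in place of $\widetilde\psi$, and expand its covariances into moments. The terms involving only $\psi$ converge by the law of large numbers and the change of measure in Lemma~\ref{lem:basic}. The other terms have error $O_p(k^2\epsilon_n)$, uniformly in $s$. Thus
\begin{equation}
\label{eq:uniform}
\sup_{s\in\mathcal S_k}|\widehat V_0(s)-\tr\Sigma_n(s)|=o_p(1),\qquad
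\sup_{s\in\mathcal S_k}|\widehat C(s)-C_n(s)|=O_p(k^{-2}).
\end{equation}
By the triangle inequality and Lemma~\ref{lem:basic},
\begin{equation}
\label{eq:root}
\sup_{s\in\mathcal S_k}|\widehat V(s)^{1/2}-\widehat V_0(s)^{1/2}|\le(\widehat\E\|\widetilde\psi-\psi\|^2)^{1/2}=o_p(1).
\end{equation}

\emph{Step 2: the budget.}
Suppose $B<\infty$, and consider the algorithm without its budget stop. Given the pilot, the total number of draws has standard deviation $O(k\sqrt n)$ and mean at most
\[
n_0k+nC_n(\widehat s)\le nB-nB/k+n_0k+O_p(n/k^2).
\]
The margin $nB/k$ dominates the last two terms and the standard deviation. The budget stop therefore occurs with probability tending to zero, and we ignore it below.

\emph{Step 3: risk.}
Fix $\eta>0$ and take $s\in\mathcal S_{k_0}$ from Lemma~\ref{lem:dense}. For $m\ge k_0$, condition (ii) bounds the change from $P$ to $P_n$ in each bounded moment of $s$ by a constant times $1/m$. For the remaining cross moment, Cauchy--Schwarz gives
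\[
|\E_n\psi^\top a-\E\psi^\top a|\le k_0(\E_n\|\psi\|^2+\E\|\psi\|^2)^{1/2}(2/m)^{1/2}.
\]
The first two moments of $\psi$ converge by condition (i). We may therefore choose $m$, independently of $c$ and $(P_n)$, such that
\[
\limsup_nC_n(s)<B,\qquad\limsup_n\tr\Sigma_n(s)\le V(B)+\eta.
\]
Then $s$ is feasible in Step~3 of the algorithm with probability tending to one. By \eqref{eq:uniform} and \eqref{eq:root},
\begin{equation}
\label{eq:selected}
\tr\Sigma_n(\widehat s)\le V(B)+\eta+o_p(1).
\end{equation}

Since $n_0=o(n)$, equation \eqref{eq:linear} gives $\sqrt n\{\thS-\theta(P_n)\}=Z_n+o_p(1)$, where
\[
Z_n=\frac{\sqrt n}{n-n_0}\sum_{i=n_0+1}^n(\psi_i-\E_n\psi-a^{(i)})+\frac{\sqrt n}N\sum_{i=n+1}^{n+N}b^{(i)}.
\]
The scheme $\widehat s$ is balanced under $P_n$. Given the pilot, $Z_n$ therefore has mean zero, and its covariance lies between $\Sigma_n(\widehat s)$ and $n\Sigma_n(\widehat s)/(n-n_0)$. Conditional Jensen's inequality and \eqref{eq:selected} yield
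\[
\limsup_n\E_n\min(\|Z_n\|^2,c)\le V(B)+\eta.
\]
The truncated loss is bounded and uniformly continuous, so the $o_p(1)$ term does not affect this limit. Since $(P_n)$, $c$ and $\eta$ were arbitrary, the left side of \eqref{eq:attain} is at most $V(B)$. Theorem~\ref{thm:lower} gives equality.

\emph{Step 4: inference.}
Now take $P_n=P$, so that \eqref{eq:selected} holds for every $\eta$. Since $r_n\to r$, we have $\Sigma_n(\widehat s)-\Sigma(\widehat s)=o_p(1)$ and $C(\widehat s)\le B+o_p(1)$. Continuity of $V$ gives
\begin{equation}
\label{eq:trace}
V(B)-o_p(1)\le V\{C(\widehat s)\}\le\tr\Sigma(\widehat s)\le V(B)+o_p(1).
\end{equation}

Consider $\widehat\Sigma$ with $\psi_i$ in place of $\widehat\psi_i$. The empirical covariance of $\psi$ is consistent. Given the pilot, the averages of $\psi$, $a$, $b$ and $\psi a^\top$ have errors $O_p(k/\sqrt n)$, and those of $aa^\top$ and $bb^\top$ have errors $O_p(k^2/\sqrt n)$. Hence this version of $\widehat\Sigma$ equals $\Sigma(\widehat s)+o_p(1)$, which is $O_p(1)$. By Lemma~\ref{lem:basic} and Cauchy--Schwarz, restoring $\widehat\psi_i$ changes it by $o_p(1)$. Thus
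\begin{equation}
\label{eq:var}
\widehat\Sigma=\Sigma(\widehat s)+o_p(1),
\end{equation}
and $\tr\widehat\Sigma\to V(B)$ in probability.

By \eqref{eq:gap}, $z^\top\Sigma(\widehat s)z\ge z^\top\Sigma^\star z\ge r\,z^\top\SigC z/(1+r)>0$. The centered outputs have norm at most $2k=o(\sqrt n)$. For any $\varepsilon>0$ and large $n$, uniformly over $\mathcal S_k$, the variable $\zeta=\psi-a+\E a$ therefore satisfies
\[
\E\big[\|\zeta\|^2\mathbf 1\{\|\zeta\|>\varepsilon\sqrt n\}\big]
\le4\E\big[\|\psi\|^2\mathbf 1\{\|\psi\|>\varepsilon\sqrt n/2\}\big]\longrightarrow0.
\]
The corresponding term for $b-\E b$ is zero for large $n$. Lindeberg's theorem, applied to $z^\top Z_n$ given the pilot, and \eqref{eq:var} prove \eqref{eq:clt}.

\emph{Step 5: comparison with labeled-only inference.}
We apply the matrix calibration of \citet{reppi} and \citet{dippi} at the population level. Multiplying both outputs of $\widehat s$ by a matrix $A$ gives a scheme $\widehat s_A$ of the same cost. Completing the square shows that $\Sigma(\widehat s_A)$ is minimized in the positive semidefinite order by
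\[
A=\Cov(\psi,a)\{\Cov(a)+r\Cov(b)\}^{+},
\]
where $+$ denotes the pseudoinverse. Comparison with the zero and identity matrices gives $\Sigma(\widehat s_A)\preceq\SigC$ and $\Sigma(\widehat s_A)\preceq\Sigma(\widehat s)$. Also $\tr\Sigma(\widehat s_A)\ge V\{C(\widehat s)\}$. By \eqref{eq:trace}, the positive semidefinite matrix $\Sigma(\widehat s)-\Sigma(\widehat s_A)$ has trace $o_p(1)$. Together with \eqref{eq:var}, this proves $\widehat\Sigma\preceq\SigC+o_p(1)I_d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dense}}
\label{app:dense}

\begin{proof}
By Appendix~\ref{app:prelim}, there is a scheme of some length $M$ with $C(p)<B$ and $F(p,u)<V(B)+\eta$. Replace each $p_j^e$ by $(1-\varepsilon)p_j^e+\varepsilon/(M+1)$, keeping $u$ fixed. This preserves balance and multiplies the quadratic terms in $u$ in \eqref{eq:F} by at most $1/(1-\varepsilon)$. For small $\varepsilon$, both strict inequalities persist. We may thus assume $p_j^e\ge\varepsilon'>0$ for all $j$ and $e$.

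Call a function a step function if it is constant on the cells of one of our partitions. These partitions increase and generate the Borel sets. Since $u_j^e\in L^2$, there are step functions $\widetilde u_j^e(O_j^e)$ converging to $u_j^e$ in $L^2$.

For $j<M$, the hazard $p_j^e/(1-\sum_{i<j}p_i^e)$ is a function of $O_j^e$ with values in $[\varepsilon',1-\varepsilon']$. Approximate it in probability by step functions with values in the same interval. The corresponding designs $\widetilde p$ sum to one everywhere, are uniformly bounded away from zero, and converge to $p$ in probability.

It remains to restore balance. The function $Z=\Sym\sum_j(\widetilde u_j^U-\widetilde u_j^L)$ is a symmetric step function of $O_M^L$. By exchangeability, $\Sym$ is a contraction on $L^2$, so \eqref{eq:balance} gives $Z\to0$ in $L^2$. Add $Z$ to $\widetilde u_M^L$. Balance now holds at every point, while $C(\widetilde p)\to C(p)$ and $F(\widetilde p,\widetilde u)\to F(p,u)$. Fix an approximation that satisfies both strict inequalities. Its outputs $\widetilde u_j^e/\widetilde p_j^e$ take finitely many values, so it belongs to $\mathcal S_{k_0}$ for large $k_0$.
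\end{proof}

\subsection{Proof of Corollary~\ref{cor:full}}

\begin{proof}
By the Glivenko--Cantelli theorem, $Q$ is almost surely a measurable function of $(W_j)_{j\ge1}$. Hence $f_j=\E\{f(X,Q)\mid O_j^U\}\to f(X,Q)$ in $L^2$ by martingale convergence. Apply \eqref{eq:gap} to the scheme with $\tau_L=\tau_U=j$ and $a=b=f_j$. This gives $V(\infty)=\tr\Sigma^\star$, and $V(B)\to V(\infty)$ was shown in Appendix~\ref{app:prelim}.

If $B=\infty$, then \eqref{eq:gap} and \eqref{eq:trace} show that $\Sigma(\widehat s)-\Sigma^\star$ is positive semidefinite with trace $o_p(1)$. Thus $\Sigma(\widehat s)$ and $\widehat\Sigma$ converge to $\Sigma^\star$ in probability. For $z^\top\Sigma^\star z>0$, the required normal limit follows from \eqref{eq:clt}. For $z^\top\Sigma^\star z=0$, the conditional variance of $z^\top Z_n$ is $o_p(1)$. The Cram\'er--Wold device completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}

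For a function $\phi(x,q)$ that is Lipschitz in $q$, define $\sigma_\phi$ by \eqref{eq:sigma} with $\phi$ in place of $\mu$. Let $\kappa=\E\sigma_f=\E\sigma/(1+r)$. The lower bounds rest on the following lemma about a single unit.

\begin{lemma}
\label{lem:bayes}
Let Assumptions~\ref{assump:basic} and~\ref{assump:lip} hold. Along a sequence $\varepsilon\to0$, let $\tau_\varepsilon$ be bounded randomized stopping rules for a labeled unit, with outputs $T_\varepsilon$. Then
\[
\liminf\big\{\varepsilon^{-2}\E\|T_\varepsilon-f(X,Q)\|^2+\varepsilon^2\E\tau_\varepsilon\big\}\ge2\kappa.
\]
If $\tau_\varepsilon\le\varepsilon^{-2}$ always, then $\liminf\varepsilon^{-2}\E\|T_\varepsilon-f(X,Q)\|^2\ge\E\sigma_f^2$.
\end{lemma}

The proof is in Appendix~\ref{app:bayes}.

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Put $\mathcal E(s)=\E\|a-f\|^2+r\E\|b-f\|^2$. By \eqref{eq:gap} and centering, $V(B)-\tr\Sigma^\star$ is the infimum of $\mathcal E(s)$ over schemes of cost at most $B$. The same holds for $V_{\mathrm{fix}}$ with constant designs. We prove the two halves of \eqref{eq:c-opt} and then treat the benchmarks.

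\emph{Step 1: lower bound.}
We may assume $\kappa>0$. Take any schemes of cost at most $B$, with $B\to\infty$, and set $\varepsilon^2=2\kappa/B$. Apply Lemma~\ref{lem:bayes} to $(\tau_L,a)$ with $\varepsilon$. Apply it also to $(\tau_U,b)$, a rule that ignores the label, with $\varepsilon/\sqrt r$. This gives
\begin{align*}
\E\|a-f\|^2+\varepsilon^4\E\tau_L&\ge\{2\kappa-o(1)\}\varepsilon^2,\\
r\E\|b-f\|^2+\varepsilon^4\E\tau_U/r&\ge\{2\kappa-o(1)\}\varepsilon^2.
\end{align*}
Adding, we obtain $\mathcal E(s)\ge\{4\kappa-o(1)\}\varepsilon^2-\varepsilon^4B=\{4\kappa^2-o(1)\}/B$.

\emph{Step 2: polynomial approximation.}
Write $\E_q$ for expectation over i.i.d.\ draws from $q$. The vector $\sqrt j(\widehat Q_j-q)$ has covariance $\Gamma(q)$, with trace at most one, and has bounded fourth moments. Let $\phi(x,\cdot)$ be Lipschitz with a square-integrable constant. At a point of differentiability, uniform integrability gives
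\begin{equation}
\label{eq:remainder}
j\,\E_q\|\phi(x,\widehat Q_j)-\phi(x,q)-\nabla_q\phi(x,q)(\widehat Q_j-q)\|^2\longrightarrow0.
\end{equation}
By dominated convergence,
\begin{equation}
\label{eq:delta}
j\,\E\|\phi(X,\widehat Q_j)-\phi(X,Q)\|^2\longrightarrow\E\sigma_\phi^2.
\end{equation}

Consider the Bernstein polynomial $\phi_\nu(x,q)=\mathbf 1\{L(x)\le\nu\}\,\E_qf(x,\widehat Q_\nu)$. For $L(x)\le\nu$ and interior $q$, differentiating the multinomial likelihood gives
\[
\nabla_q\phi_\nu(x,q)=\nu\,\E_q\big[\{f(x,\widehat Q_\nu)-f(x,q)\}(\widehat Q_\nu-q)^\top\big]\Gamma(q)^{-1}.
\]
By \eqref{eq:remainder}, this converges to $\nabla_qf(x,q)$ at points of differentiability. The coordinates of $\sqrt\nu\,\Gamma(q)^{-1/2}(\widehat Q_\nu-q)$ are orthonormal, so Bessel's inequality gives $\sigma_{\phi_\nu}\le L(X)$. Also $\sigma_f\le L(X)$. Hence $\E\sigma_{f-\phi_\nu}^2\to0$ by dominated convergence.

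\emph{Step 3: upper bound.}
Fix $\delta>0$. Choose $\phi=\phi_\nu$ so that the remainder $h=f-\phi$ has $\E\sigma_h^2\le\delta^2$. Then $\E\sigma_\phi\le\kappa+\delta$. The function
\[
\omega(x,q)=\frac{\sigma_\phi(x,q)+\delta}{\E\sigma_\phi+\delta}
\]
is continuous in $q$, is bounded above and away from zero, and has mean one.

For large $B$, use the following two-stage scheme. Every unit first receives $\lceil\delta B\rceil$ draws, with empirical distribution $\widetilde Q$. A labeled unit then receives $\lceil B\omega(X,\widetilde Q)/2\rceil$ further draws, and an unlabeled unit receives $\lceil rB\omega(X,\widetilde Q)/2\rceil$. The output is $h(X,\widetilde Q)$ plus the U-statistic of the further draws with the order-$\nu$ kernel $\mathbf 1\{L(X)\le\nu\}f(X,\widehat Q_\nu)$.

For every $(x,q)$, both outputs have mean $\E_qh(x,\widetilde Q)+\phi(x,q)$. By completeness of the multinomial family, a symmetric function of finitely many categorical draws vanishes if its mean is zero for every $q$. Hence \eqref{eq:balance} holds. By bounded convergence, the cost is $B\{1+(1+1/r)\delta+o(1)\}$.

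Given $(X,Q)$ and the first stage, the U-statistic from $j$ draws is unbiased for $\phi(X,Q)$. By the variance formula of \citet{hoeffding}, its mean squared error is $\sigma_\phi^2/j+O(j^{-2})$. The remainder is uniform because the kernel has bounded oscillation. Conditional unbiasedness also makes the errors of the two stages orthogonal. Using \eqref{eq:delta} for $h$ and bounded convergence, we obtain
\[
B\,\mathcal E(s)\longrightarrow\frac{(1+r)\E\sigma_h^2}{\delta}+4\E\frac{\sigma_\phi^2}{\omega}
\le(1+r)\delta+4(\kappa+2\delta)^2.
\]
Rescaling $B$ to meet the budget and letting $\delta\to0$ gives $\limsup B\{V(B)-\tr\Sigma^\star\}\le4\kappa^2$. This proves \eqref{eq:c-opt}.

\emph{Step 4: the benchmarks.}
The construction in Step~3 with $\omega=1$ gives the upper bound in \eqref{eq:c-fix}. For the lower bound, let $e_j=\E\|f-\E(f\mid O_j^L)\|^2$. This sequence is nonincreasing, and $\liminf je_j\ge\E\sigma_f^2$ by Lemma~\ref{lem:bayes}. For each $\eta\in(0,1)$, there is thus $j_0\ge1$ with $e_j\ge(1-\eta)\E\sigma_f^2/(j+j_0)$ for all $j\ge0$. Under a constant design the stopping times are independent of the data. Jensen's inequality and $1/x+1/y\ge4/(x+y)$ then give
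\[
\mathcal E(s)\ge(1-\eta)\E\sigma_f^2\Big(\frac1{\E\tau_L+j_0}+\frac r{\E\tau_U+j_0}\Big)
\ge\frac{4(1-\eta)\E\sigma_f^2}{B+(1+1/r)j_0}.
\]
This proves \eqref{eq:c-fix}.

Finally, $Y$ and the draws are independent given $(X,Q)$, so $\E(\psi\mid X,\widehat Q_j)=\E(\mu\mid X,\widehat Q_j)$. By the law of total covariance,
\[
V_{\mathrm{eq}}(B)-\tr\Sigma^\star=\frac{\E\|\mu-\E(\mu\mid X,\widehat Q_j)\|^2}{1+r}.
\]
By Lemma~\ref{lem:bayes} and \eqref{eq:delta}, $j$ times the numerator tends to $\E\sigma^2$. Since $j/B\to r/(1+r)$, this proves \eqref{eq:c-eq}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bayes}}
\label{app:bayes}

\begin{proof}
Since $Y$ takes finitely many values, $Q$ has a density given $(X,Y)$. By Fatou's lemma, it suffices to prove both claims conditionally on $(X,Y)=(x,y)$. Let $\pi$ be the conditional density, and suppress $x$ in $f$ and $L$. Put
\[
\mathcal R(q)=\varepsilon^{-2}\E_q\|T_\varepsilon-f(q)\|^2+\varepsilon^2\E_q\tau_\varepsilon,
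\]
and extend $\mathcal R\pi$ by zero outside $\Delta$. For any $\Lambda>0$,
\begin{equation}
\label{eq:windows}
\int\mathcal R\pi\,dq=\int\!\!\int(\mathcal R\pi)(q_0+\Lambda\varepsilon u)\lambda(u)\,du\,dq_0.
\end{equation}
Almost every $q_0\in\Delta$ is an interior point, a Lebesgue point of $\pi$ and a point of differentiability of $f$. Fix such a point, and set $D=\nabla f(q_0)$ and $v=\tr\{D\Gamma(q_0)D^\top\}$. Points with $v=0$ need no argument, so assume $v>0$.

We first make the risk bounded on the window $\|q-q_0\|\le\Lambda\varepsilon$. Project $T_\varepsilon$ onto the ball of radius $L\Lambda\varepsilon$ around $f(q_0)$. On the window, this does not increase the loss, and it bounds the loss divided by $\varepsilon^2$ by $4L^2\Lambda^2$. Next fix $\delta>0$. If the rule has not stopped after $\lceil4L^2\Lambda^2/(\delta\varepsilon^2)\rceil$ draws, stop and report $f(q_0)$. On this event the scaled loss is at most $\delta\varepsilon^2\tau_\varepsilon$.

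The risk $\mathcal R'$ of the modified rule $(\tau',T')$ therefore satisfies $\mathcal R'\le(1+\delta)\mathcal R$ on the window, and it is bounded there uniformly in $\varepsilon\le1$. Since $q_0$ is a Lebesgue point, the inner integral in \eqref{eq:windows} is at least
\begin{equation}
\label{eq:lebesgue}
\frac{\pi(q_0)}{1+\delta}\int\mathcal R'(q_0+\Lambda\varepsilon u)\lambda(u)\,du-o(1).
\end{equation}

Replacing $f(q)$ by $f(q_0)+D(q-q_0)$ changes the bounded scaled loss by $o(1)$. Take $A=D\Gamma(q_0)$, so that $\tr(DA^\top)=v$. A single draw has Fisher information $\Gamma(q)^{-1}$. By Wald's identity, the score $S_q$ of the stopped sample satisfies, uniformly on the window,
\[
\E_q\|AS_q\|^2=\E_q\tau'\,\tr\{A\Gamma(q)^{-1}A^\top\}=\{v+o(1)\}\E_q\tau'.
\]
Let $t_\varepsilon$ be the average of $\varepsilon^2\E_q\tau'$ over the window with weight $\lambda$, and let $\beta=\|A\|^2I_\lambda/(v\Lambda^2)$. Inequality \eqref{eq:vt} with $\rho=\Lambda\varepsilon$ shows that the average scaled loss is at least $v/(t_\varepsilon+\beta)-o(1)$. Hence the integral in \eqref{eq:lebesgue} is at least
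\[
\frac v{t_\varepsilon+\beta}+t_\varepsilon-o(1)\ge2\sqrt v-\beta-o(1).
\]
Fatou's lemma in \eqref{eq:windows} now gives
\[
\liminf\int\mathcal R\pi\,dq\ge\frac1{1+\delta}\int_{\{v>0\}}(2\sqrt v-\beta)_+\,\pi\,dq_0.
\]
Letting $\Lambda\to\infty$ and $\delta\to0$ proves the first claim by monotone convergence.

For the second claim, omit the sampling term from $\mathcal R$ and use only the projection. Then $t_\varepsilon\le1$, so the average scaled loss is at least $v/(1+\beta)-o(1)$. The same passage to the limit gives $\int v\pi\,dq_0$, as required.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Angelopoulos et~al.(2023)]{ppi}
A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic. Prediction-powered inference. \emph{Science}, 382:669--674, 2023.

\bibitem[Angelopoulos et~al.(2026)]{ppiplus}
A.~N. Angelopoulos, J.~C. Duchi, and T.~Zrnic. PPI++: Efficient prediction-powered inference. \emph{Ann. Appl. Stat.}, 20:2235--2252, 2026.

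\bibitem[Armstrong(2022)]{armstrong}
T.~B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.

\bibitem[arXiv:2612.39758(2026)]{which}
Which observations should AI label? Optimal query strategy for optimal statistical inference. arXiv:2612.39758, 2026.

\bibitem[arXiv:2612.50848(2027)]{curvature}
Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848, 2027.

\bibitem[Bickel and Ritov(1993)]{bickelritov}
P.~J. Bickel and Y.~Ritov. Efficient estimation using both direct and indirect observations. \emph{Theory Probab. Appl.}, 38, 1993.

\bibitem[Bickel and Yahav(1968)]{bickelyahav}
P.~J. Bickel and J.~A. Yahav. Asymptotically optimal Bayes and minimax procedures in sequential estimation. \emph{Ann. Math. Statist.}, 39:442--456, 1968.

\bibitem[Cohen and Kontorovich(2022)]{cohen}
D.~T. Cohen and A.~Kontorovich. Metric-valued regression. arXiv:2202.03045, 2022.

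\bibitem[Cowen-Breen et~al.(2026)]{multippi}
C.~Cowen-Breen, A.~Agarwal, S.~Bates, W.~W. Cohen, J.~Eisenstein, A.~Globerson, and A.~Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.

\bibitem[Diaconis and Freedman(1980)]{diaconis}
P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8:745--764, 1980.

\bibitem[Giles and Haji-Ali(2018)]{giles}
M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. arXiv:1802.05016, 2018.

\bibitem[Gill and Levit(1995)]{gill}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Hanneke et~al.(2019)]{hanneke}
S.~Hanneke, A.~Kontorovich, S.~Sabato, and R.~Weiss. Universal Bayes consistency in metric spaces. arXiv:1906.09855, 2019.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

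\bibitem[Ji et~al.(2025)]{reppi}
W.~Ji, L.~Lei, and T.~Zrnic. Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731, 2025.

\bibitem[Kim et~al.(2024)]{kim}
I.~Kim, L.~Wasserman, S.~Balakrishnan, and M.~Neykov. Semi-supervised U-statistics. arXiv:2402.18921, 2024.

\bibitem[Li and Simchi-Levi(2026)]{li}
J.~Li and D.~Simchi-Levi. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.

\bibitem[Lu et~al.(2026)]{san}
X.~Lu, X.~He, and B.~Li. Score-aware nonparametric adaptation of prediction-powered inference. arXiv:2611.31138, 2026.

\bibitem[Robins et~al.(1994)]{robins1994}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89:846--866, 1994.

\bibitem[Sion(1958)]{sion}
M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

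\bibitem[Wang et~al.(2022)]{wang}
Y.~Wang, T.~Z. Baharav, Y.~Han, J.~Jiao, and D.~Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743, 2022.

\bibitem[Xu et~al.(2025)]{xu}
Z.~Xu, D.~Witten, and A.~Shojaie. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741, 2025.

\bibitem[Zhang et~al.(2026)]{dippi}
M.~Zhang, J.~Zhang, and X.~He. Beyond point predictions: Distribution-informed prediction-powered inference. arXiv:2609.32006, 2026.

\end{thebibliography}
\end{document}
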